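# Submodular estimates of subset sums need many probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of weighted items is preprocessed once, and we are then asked for the total weight of arbitrary subsets. Alon, Duffield, Lund, and Thorup (PODS'05) answer such a query from $k$ probes, with relative error $O(1/\sqrt k)$ at any fixed confidence. Their answers lack diminishing returns: an item may add far more to the estimate of a set than to the estimate of one of its subsets.

We determine what it costs to repair this. Require the estimates to form a submodular set function for every outcome of the preprocessing. Then, on large tables and for $\delta$ bounded away from 1, the best relative error that $k$ probes can guarantee with probability $1-\delta$ is $\Theta(k^{-\delta/2})$. At 95% confidence, the error thus decays as $k^{-1/40}$. The upper bound uses the original priority order and works for all non-negative weights. The lower bound holds for unit weights, with unlimited space and adaptive probes, and even if diminishing returns may be violated by a constant factor.

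We also consider monotone submodular estimates of the power $W^\gamma$ of a subset sum $W$. An expected relative error of $O(1/\sqrt k)$ is possible for $0<\gamma<1/2$, whereas for $1/2<\gamma<1$ the optimum on large tables is $\Theta(k^{\gamma-1})$.

**Keywords:** Priority Sampling, Submodular Functions, Lower Bounds, Sketches

## 1. INTRODUCTION

We ask whether estimates of subset sums can be made to behave more like the sums themselves. Think of a table of customers weighted by their spending, and of an analyst who grows a target audience one group at a time. The true gain from a new group can only shrink as the audience grows. An estimated gain can instead jump by orders of magnitude. We show that no choice of preprocessing or estimator avoids such jumps while keeping the accuracy obtained in [1], and we find the accuracy that remains, up to a constant factor.

### 1.1 Priorities and Probes

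The table $T$ has $n$ items with weights $w_i\ge0$, and we write $W(I)=\sum_{i\in I}w_i$. In priority sampling [1, 9], item $i$ draws an independent uniform $\alpha_i\in(0,1)$ and receives the priority $q_i=w_i/\alpha_i$. A query reads the $k$ items of $I$ with the highest priorities. The last of these priorities is a threshold $\tau$, and the estimate is the sum of $\max\{w_i,\tau\}$ over the other $k-1$ items. Sets with fewer than $k$ items are summed exactly. It is proved in [1] that the expected relative error is $O(1/\sqrt k)$, and that the relative error exceeds $\varepsilon\le1$ with probability at most $2\exp(-\Omega(\varepsilon^2k))$.

We allow much more general schemes. The preprocessing may store any number of lists of items. A *probe* names a list and returns its first member of $I$, or reports that there is none. Suffixes of lists may be stored as lists, so this includes scanning. A query makes at most $k$ probes, chosen adaptively. All coins are tossed during preprocessing, so a *scheme* defines a random function $f:2^T\to[0,\infty)$.

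Let $Q$ be the set of items returned to the query $I$. Every set between $Q$ and $I$ gets the same replies. Hence every $I$ has a *core* $Q\subseteq I$ with

$$|Q|\le k\qquad\text{and}\qquad f(J)=f(I)\ \text{ whenever } Q\subseteq J\subseteq I. \tag{1}$$

We say that a scheme has *width* $k$ if such cores always exist. Our lower bounds use nothing else about how $f$ is computed.

### 1.2 Diminishing Returns

Write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. The *gain* of $i$ at $A$ is $\Delta_A(i)=f(A+i)-f(A)$. For $\rho\ge1$, we follow [13] and call $f$ *$\rho$-submodular* if

$$\Delta_B(i)\le\rho\,\Delta_A(i)\qquad\text{for all }A\subseteq B\text{ and }i\notin B .$$

The case $\rho=1$ is ordinary submodularity. A scheme is submodular, $\rho$-submodular, or monotone if every outcome $f$ is.

The priority estimator is far from submodular. With unit weights, every item has gain 1 at the empty set. If we add the items of $T$ in priority order, the $k$th one lifts the estimate from $k-1$ to a value that is typically of order $n$.

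The issue arises naturally in Cohen's size-estimation framework [5], which is one of the applications in [1]. There $I$ is the set of vertices reachable from some sources, and such estimates are used to pick influential sources greedily [6, 8]. If $f$ is monotone and submodular, then so is the estimated reach as a function of the sources. Lazy evaluation of gains [16] is then exact, and the classical greedy guarantee [17] applies to the estimated objective.

### 1.3 How Many Probes?

Our main result is a lower bound.

**THEOREM 1.** *For all $\rho\ge1$ and $0<\delta_0<1$ there are $c,C>0$ such that the following holds whenever $k\ge2$, $0\le\delta\le\delta_0$, and $n\ge\exp(C\ln^2k)$. For every $\rho$-submodular scheme of width $k$ on $n$ unit weights, some non-empty set $I$ has*

$$\Pr\big[\,|f(I)-W(I)|>c\,k^{-\delta/2}\,W(I)\,\big]>\delta .$$

The set $I$ is fixed before the preprocessing, as in [1]. The bound can be matched by changing only the estimator of [1].

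**THEOREM 2.** *For any non-negative weights and any $k\ge2$, there is a monotone submodular scheme that reads only the $k$ highest priority items of $I$ and satisfies, for every $I$ and every $0<\varepsilon\le1$,*

$$\Pr\big[\,|f(I)-W(I)|>\varepsilon W(I)\,\big]\le\frac{2\ln(1/\varepsilon)+5}{\ln k}.$$

*Besides the weights and priorities, it stores one random number, which serves all $k$.*

Take $\varepsilon=e^{5/2}k^{-\delta/2}$, or use the zero estimator if this exceeds 1. Together with Theorem 1, we find that the optimal error on large tables is $\Theta(k^{-\delta/2})$, uniformly for $\delta\le\delta_0$. Equivalently, a small error $\varepsilon$ takes

$$k=\big(\Theta(1)/\varepsilon\big)^{2/\delta}$$

probes, against $O(\varepsilon^{-2}\log(2/\delta))$ in [1]. For a fixed small $\varepsilon$, the failure probability falls only as $1/\log k$.

The reason is roughly as follows. Only $k$ items of a set of size $N$ matter, so some items must have a gain $v$ of order at least $N/k$. By diminishing returns, they have this gain in smaller sets too. A random set of size $s$ contains about $s/v$ of them, give or take $\sqrt{s/v}$, and this spoils the estimate for $v\ll s\ll v/\varepsilon^2$. On a logarithmic scale of sizes, we lose a stretch of length $2\ln(1/\varepsilon)$ out of every $\ln k$.

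For the expected relative error, we can locate the point where submodularity starts to cost. We replace the target $W(I)$ by the concave power $W(I)^\gamma$, and say that $f$ has expected relative error $\varepsilon$ if $\mathsf E|f(I)-W(I)^\gamma|\le\varepsilon W(I)^\gamma$ for all $I$.

**THEOREM 3.** *Fix $0<\gamma\le1$ and let $k\ge2$. The constants below depend only on $\gamma$.*

*(a) If $\gamma<1$, then for any non-negative weights there is a monotone submodular scheme that reads only the $k$ highest priority items and has expected relative error $O(k^{-1/2})$ for $\gamma<1/2$, $O(k^{-1/2}\log k)$ for $\gamma=1/2$, and $O(k^{\gamma-1})$ for $\gamma>1/2$.*

*(b) On $n\ge Ck^3$ unit weights, every monotone submodular scheme of width $k$ has expected relative error $\Omega(k^{\gamma-1})$.*

In particular, for the sum itself, no number of probes independent of $n$ makes the expected relative error of such a scheme small.

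### 1.4 Alternatives

We briefly explain why the standard remedies do not apply.

#### 1.4.1 A Fixed Threshold

If $\tau$ is fixed in advance, the sum of $\max\{w_i,\tau\}$ over the items with $q_i>\tau$ is additive in $I$. However, it is in general inaccurate for light subsets and takes many probes for heavy ones. A single sampling rate is useful when one can guess the size of the answers that matter, as in streaming maximum coverage [15]. Our lower bound concerns one function that must serve subsets of all sizes.

#### 1.4.2 Medians and Means

Confidence is usually amplified by taking the median of independent estimates, but medians do not preserve submodularity. Means do preserve it. The mean of $m$ schemes of width $k$ has width $mk$, so it remains subject to Theorem 1.

#### 1.4.3 Sketches of Submodular Functions

Sketches and sparsifiers [2, 3] compress a complicated submodular function to a size polynomial in $n$. A subset sum already has such a description, and the resource we count is how much of the query set is read. One can also give up on submodularity and optimize a function whose values are close to those of a submodular one. The limits of that approach are studied in [12].

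### 1.5 Earlier Work

Szegedy [18] proved the variance bound conjectured in [1], and showed that priority sampling is nearly optimal for the sum of the item variances. Thorup [19] obtained error bounds with pairwise independent priorities. These results treat one query at a time. We know of no earlier lower bound for submodular estimators of bounded width.

The closest phenomenon we know is in dimension reduction for $\ell_1$. Li, Woodruff, and Yasuda [14] give random linear maps into $\ell_1$ of dimension $\exp(\tilde O(1/(\varepsilon\delta)))$ that preserve a given norm within $1\pm\varepsilon$ with probability $1-\delta$. They note that a lower bound exponential in $1/\sqrt\delta$ follows from [20]. That bound is for linear maps into $\ell_1$ and does not cover our schemes.

#### 1.5.1 What Is Borrowed?

Theorem 2 uses widely spaced sampling rates with a random shift, an idea taken from [14]. Its virtual points are an implicit form of the weight splitting discussed in [1, §1.5.4]. In the lower bound, inequality (6) is the threshold argument of Bollobás and Thomason [4], and (13) is an estimate of Littlewood–Offord type [10]. The new steps are to extract a fixed family of high-gain items from an arbitrary adaptive scheme, and to measure, up to an additive constant, the logarithmic range of sizes that these items spoil.

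## 2. A SUBMODULAR ESTIMATOR

This section proves Theorem 2. Give each item of positive weight the virtual points $(\alpha_i+j)/w_i$ for $j=0,1,2,\dots$. Its first point is $1/q_i$. The number of points of $I$ in $(0,t]$ is

$$Z_I(t)=\sum_{i\in I}\lfloor w_it+1-\alpha_i\rfloor .$$

Each term is an unbiased random rounding of $w_it$. With $W=W(I)$, we therefore have

$$\mathsf E[Z_I(t)]=Wt,\qquad \mathsf{Var}[Z_I(t)]\le Wt. \tag{2}$$

The function $I\mapsto\min\{k,Z_I(t)\}$ is a truncated non-negative additive function, so it is monotone and submodular. It is also determined by the $k$ highest priority items of $I$. Indeed, if any other item of $I$ has a point in $(0,t]$, then each of these $k$ items has one.

Let $U$ be uniform in $[0,1)$ and independent of the priorities. Put $t_j=k^{j+U}$ and define

$$f(I)=\sum_{j\in\mathbb Z}\frac{\min\{k,Z_I(t_j)\}}{t_j}. \tag{3}$$

The terms vanish when $t_j$ precedes the first point, and they form a geometric series once $Z_I(t_j)\ge k$. Thus $f$ is finite, monotone, submodular, and computable with $k$ probes.

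If $W=0$, the estimate is exact. Otherwise let $t$ be the unique $t_j$ for which $u=Wt$ lies in $[1,k)$. Then $\ln u$ is uniform in $[0,\ln k)$. Condition on $u$, and suppose that $u\ge4/\varepsilon^2$. By (2) and the inequalities of Markov and Chebyshev,

$$\Pr[Z_I(t/k)\ge1]\le\frac uk,\qquad \Pr[Z_I(t)>k]\le\frac uk,\qquad \Pr\Big[|Z_I(t)-u|>\frac{\varepsilon u}2\Big]\le\frac4{\varepsilon^2u}.$$

If none of these events occurs, the terms of (3) before $t$ vanish, and the term at $t$ is within $\varepsilon W/2$ of $W$. The later terms add up to at most $2/t=2W/u\le\varepsilon W/2$. The failure probability is therefore at most

$$\frac1{\ln k}\int_1^k\Big(\min\Big\{1,\frac4{\varepsilon^2u}\Big\}+\frac{2u}k\Big)\frac{du}u\le\frac{\ln(4/\varepsilon^2)+3}{\ln k}.$$

Since $\ln4+3<5$, Theorem 2 follows.

## 3. THE LOWER BOUND

We now prove Theorem 1. In Sections 3.1–3.4, we fix one function $f\ge0$ that is monotone, $\rho$-submodular, and of width $k$, and only the query is random. Section 3.5 returns to random $f$ and removes the assumption of monotonicity. We use the constants

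$$\beta=\frac{1-\delta_0}2,\qquad c_1=\frac{\beta}{32\rho},\qquad \eta=\frac{\beta c_1}{32},\qquad\Gamma=4\ln\frac1\eta ,$$

and we put $K=k/c_1$. The phrase "for small $\varepsilon$" always refers to a bound that depends only on $\rho$ and $\beta$.

### 3.1 Random Subsets

Give each item an independent uniform arrival time in $(0,n)$, and let $A_s$ be the set of items that have arrived by time $s$. Each item belongs to $A_s$ with probability $p=s/n$. We call the estimate *close* at time $s$ if $|f(A_s)-s|\le\varepsilon s$, and let $a(s)$ be the probability of this event.

It is convenient to work with the least gain seen below a set,

$$D_A(i)=\min_{A'\subseteq A}\Delta_{A'}(i).$$

This is non-negative, non-increasing in $A$, and zero for $i\in A$. For $A\subseteq B$, we have $D_A(i)\le\Delta_A(i)$ and $\Delta_B(i)\le\rho D_A(i)$. If $\rho=1$, then $D=\Delta$.

We record four facts. First, let $G(A,i)\ge0$ vanish whenever $i\in A$. Conditioning on the items other than $i$ gives

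$$\frac1n\sum_{i\in T}\mathsf E\,G(A_s,i)=\frac{1-p}s\,\mathsf E\sum_{i\in A_s}G(A_s-i,i). \tag{4}$$

Second, if $i\in A$ and $D_{A-i}(i)>0$, then $f(A-i)\ne f(A)$, so $i$ lies in every core of $A$. Hence (4) implies

$$\frac1n\sum_{i\in T}\Pr[D_{A_s}(i)>0]\le\frac ks. \tag{5}$$

Third, let $m$ be a positive integer with $ms\le N\le n$. The union of $m$ independent copies of $A_s$ can be coupled to lie inside $A_N$. As $D$ is non-increasing,

$$\Pr[D_{A_N}(i)\ge v]\le\Pr[D_{A_s}(i)\ge v]^m. \tag{6}$$

Fourth, if we build a set $B\subseteq A$ one item at a time, each item $i$ is added to a subset of $A-i$. Thus

$$\sum_{i\in B}D_{A-i}(i)\le f(B)\qquad\text{for }B\subseteq A. \tag{7}$$

The next three subsections prove the following statement.

**CLAIM.** *There is $C_1=C_1(\rho,\beta)$ such that, for small $\varepsilon$ and every $N\in[K,n/2]$, either*

$$\int_{N'}^{2N}a(s)\frac{ds}s\le\beta\ln\frac{2N}{N'}\quad\text{for some }N'\in[1,N], \tag{8}$$

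*or*

$$\int_{N/K}^{2N}(1-a(s))\frac{ds}s\ge2\ln\frac1\varepsilon-C_1. \tag{9}$$

We fix $N$, assume that (8) fails, and derive (9).

### 3.2 Close Estimates Need Large Gains

The failure of (8) at $N'=N$ gives $\int_N^{2N}a(s)\,ds\ge\beta N/2$. Put $\kappa=4\varepsilon N$. For small $\varepsilon$, we have $\kappa\le\beta N/4$.

On $[N,2N]$, the function $s\mapsto f(A_s)$ is a non-decreasing step function. Every close time lies within $\kappa/2$ of one of its values. The close times therefore have measure at most $\kappa$ plus the sum of the jumps, each truncated at $\kappa$. Given $A_N$, an item outside it arrives by time $2N$ with probability at most $2N/n$, and its jump is at most $\rho D_{A_N}(i)$. Taking expectations, we get

$$\frac1n\sum_i\mathsf E\min\{D_{A_N}(i),\kappa\}\ge\frac{\beta}{8\rho}=4c_1 .$$

Let $V$ consist of the numbers $2^jN/K$, $j=0,1,\dots$, that are smaller than $\kappa$. For every $x\ge0$,

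$$\min\{x,\kappa\}-\frac NK\mathbf 1[x>0]\le\sum_{v\in V}v\,\mathbf 1[x\ge v]\le2\min\{x,\kappa\}.$$

Since $k/K=c_1$, the left inequality and (5) give

$$\sum_{v\in V}\frac vn\sum_i\Pr[D_{A_N}(i)\ge v]\ge3c_1. \tag{10}$$

In an adaptive scheme, the items with large gain may depend on $A_N$. To find fixed ones, we bound the corresponding sum at time $N/2$ from above.

Write $A=A_{N/2}$. Some $s\in[N,2N]$ has $a(s)\ge\beta/2$, so monotonicity gives $\Pr[f(A)\le3N]\ge\beta/2$. Harris's inequality [11] states that two non-increasing functions of a random set with independent memberships have non-negative covariance. Together with (4), it yields

$$\frac\beta2\cdot\frac1n\sum_i\mathsf E\min\{D_A(i),\kappa\}\le\frac2N\,\mathsf E\sum_{i\in A}\min\{D_{A-i}(i),\kappa\}\,\mathbf 1[f(A-i)\le3N].$$

The sum on the right is zero unless some $j\in A$ has $f(A-j)\le3N$. In that case the term of $j$ is at most $\kappa\le N$, and by (7) the other terms total at most $3N$. So the right side is at most 8, and

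$$\sum_{v\in V}\frac vn\sum_i\Pr[D_{A_{N/2}}(i)\ge v]\le\frac{32}\beta .$$

Now define the non-random sets and masses

$$H_v=\{i:\Pr[D_{A_N}(i)\ge v]\ge\eta^2\},\qquad\mu_v=v|H_v|/n .$$

For $i\notin H_v$, inequality (6) with $m=2$ gives $\Pr[D_{A_N}(i)\ge v]\le\eta\Pr[D_{A_{N/2}}(i)\ge v]$. All such pairs $(v,i)$ together contribute at most $32\eta/\beta=c_1$ to (10). Consequently,

$$\sum_{v\in V}\mu_v\ge2c_1. \tag{11}$$

The items of $H_v$ almost always have gain at least $v$ in much smaller sets. For $s\le N$, we apply (6) with $m=\lfloor N/s\rfloor\ge N/(2s)$ and use $1-\eta^{2/m}\le(2/m)\ln(1/\eta)$. This gives

$$\Pr[\Delta_{A_s}(i)<v]\le\Gamma s/N\qquad\text{for }i\in H_v. \tag{12}$$

For $s>N$, the same bound is trivial.

### 3.3 Large Gains Make Noise

Fix $v$ with $\mu_v>0$ and a time $s\le2N$. The count $X=|A_s\cap H_v|$ has mean $\lambda=s\mu_v/v$ and variance at most $\lambda$. For every set function $\varphi$,

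$$\mathsf E[X\varphi(A_s)]=p\sum_{i\in H_v}\mathsf E\,\varphi(A_s+i).$$

By (12), for each $i\in H_v$, with probability at least $a(s)-\Gamma s/N$ the estimate is close and $i$ has gain at least $v$. We use this event with two choices of $\varphi$.

First let $\varphi(A)$ be $(f(A)-(1-\varepsilon)s)/(2\varepsilon s+v)$, clipped to $[0,1]$. Adding $i$ never decreases $\varphi$, and on the above event it increases $\varphi$ by at least $v/(2\varepsilon s+v)$. Therefore

$$\lambda\Big(a(s)-\frac{\Gamma s}N\Big)\frac v{2\varepsilon s+v}\le\mathsf{Cov}(X,\varphi(A_s))\le\frac{\sqrt\lambda}2 .$$

Rearranging, we obtain

$$a(s)\le\frac{\Gamma s}N+\sqrt{\frac v{\mu_vs}}+\sqrt{\frac{\varepsilon^2s}{\mu_vv}}. \tag{13}$$

This says nothing when $\mu_v$ is very small, so we need a second bound. Suppose that $v>2\varepsilon s$ and $\Gamma s/N\le1/2$, and let $\varphi(A)$ be the indicator of $|f(A)-s|>\varepsilon s$. On the above event, $\varphi(A_s+i)=1$. By Cauchy–Schwarz,

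$$\lambda\,(a(s)-1/2)\le\mathsf E[X\varphi(A_s)]\le\sqrt{(\lambda+\lambda^2)(1-a(s))}.$$

Either $1-a(s)\ge1/4$, or this gives $1-a(s)\ge\lambda/(16(1+\lambda))$. In both cases,

$$1-a(s)\ge\frac1{32}\min\Big\{1,\frac{s\mu_v}v\Big\}. \tag{14}$$

### 3.4 Counting the Spoiled Sizes

Let $R=\lceil\ln(1/\varepsilon)\rceil$. We distinguish two cases, according to how the mass in (11) is spread.

*Concentrated mass.* Suppose that, for some $1\le r\le R$, at least $r$ values $v$ have $\mu_v\ge\mu$, where $\mu=c_1/(2r^2)$. For small $\varepsilon$, we have $\sqrt\varepsilon\le\mu\le1$. To each such $v$ we assign the interval

$$J_v=[\,v/\mu,\ \mu v/\varepsilon^2\,].$$

Its length with respect to $ds/s$ is $\ell=2\ln(\mu/\varepsilon)\ge\ln(1/\varepsilon)\ge r-1$. Integrating (13) gives

$$\int_{J_v\cap(0,2N]}a(s)\frac{ds}s\le2\Gamma+4. \tag{15}$$

The left end $N'=v/\mu$ satisfies $1\le N/K\le N'\le4\sqrt\varepsilon N$. If $J_v$ reached $2N$, then for small $\varepsilon$ the bound (15) would imply (8). So all these intervals lie in $[N/K,2N]$.

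The smallest and the largest of our values $v$ differ by a factor of at least $2^{r-1}$. The union of their two intervals thus has length at least $\ell+(r-1)\ln2$. By (15), the integral in (9) is at least

$$2\ln\frac1\varepsilon+2\ln\frac{c_1}2-4\ln r+(r-1)\ln2-4\Gamma-8 .$$

Since $(r-1)\ln2-4\ln r$ is bounded below by an absolute constant, (9) follows.

*Diffuse mass.* Otherwise, for every $r\le R$, the $r$th largest mass is below $c_1/(2r^2)$. The $R$ largest masses then total less than $c_1$. By (11), the remaining masses total at least $c_1$, and each of them is at most $1/R^2$.

For each remaining $v$, consider the times

$$\frac v{16\Gamma\varepsilon}\le s<\frac v{8\Gamma\varepsilon}.$$

These windows are disjoint. They satisfy the conditions of (14), because $v<4\varepsilon N$. For small $\varepsilon$, they lie in $[N/K,2N]$ and have $s/v\ge R^2$, so $1-a(s)\ge R^2\mu_v/32$ throughout the window of $v$. The integral in (9) is then at least $R^2c_1(\ln2)/32$, which exceeds $2\ln(1/\varepsilon)$ for small $\varepsilon$. The Claim is proved.

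### 3.5 Averaging over Sizes

Put $\varepsilon=3ck^{-\delta/2}$. Since $K/k$ is a constant, we can choose $c=c(\rho,\delta_0)$ so small that the Claim applies and

$$2\ln(1/\varepsilon)-C_1\ge\delta\ln(2K)+1. \tag{16}$$

Suppose that a $\rho$-submodular scheme of width $k$ estimates each non-empty set within relative error $\varepsilon/3$ with probability at least $1-\delta$. We will show that $\ln n=O(\ln^2k)$.

We first arrange monotonicity. For $\rho>1$, it follows from the definition with $A=B$. For $\rho=1$, let $Q_0$ be a core of $T$. For $i\notin Q_0$ and $i\notin A$, we have $\Delta_A(i)\ge f(T)-f(T-i)=0$. We may thus replace $f$ by $A\mapsto f(A\setminus Q_0)$, which is monotone, submodular, and of width $k$. This changes $f(A_s)$ with probability at most $ks/n$.

If $|A_s|$ is within $\varepsilon s/2$ of $s$ and is estimated within relative error $\varepsilon/3$, then the estimate is close. Averaging over the scheme and using Chebyshev's inequality, we get

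$$\mathsf E_f[1-a(s)]\le\delta+\min\Big\{1,\frac4{\varepsilon^2s}\Big\}+\frac{ks}n .$$

Let $n'=n/k$, where we may assume $n'\ge2K$. Some outcome $f$ then satisfies

$$\int_1^{n'}(1-a(s))\frac{ds}s\le\delta\ln n'+\ln\frac4{\varepsilon^2}+2. \tag{17}$$

Fix this $f$, and put $\delta'=\delta+\beta/\ln(2K)$, so that $\delta'\le1-\beta$. By the Claim and (16), every $N\in[K,n/2]$ has an $N'\in[1,N]$ such that $1-a$ has average at least $\delta'$ on $[N',2N]$, with respect to $ds/s$. Start from $2N=n'$, and let each left end be the next right end, until the left end drops below $2K$. The intervals obtained lie in $[1,n']$, have disjoint interiors, and cover $[2K,n']$. Hence the left side of (17) is at least $\delta'(\ln n'-\ln(2K))$, and

$$\frac{\beta\ln n'}{\ln(2K)}\le\ln(2K)+\ln\frac4{\varepsilon^2}+2=O(\ln k).$$

Thus $\ln n=O(\ln^2k)$, which proves Theorem 1.

## 4. THE EXPECTED ERROR FOR CONCAVE POWERS

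This section proves Theorem 3 with the tools already developed.

### 4.1 The Upper Bound

For $0<\gamma<1$, we replace the sum (3) by an integral,

$$f(I)=\gamma(1-\gamma)\,k^{\gamma-1}\int_0^\infty\min\{k,Z_I(t)\}\,t^{-\gamma-1}\,dt .$$

As before, $f$ is monotone, submodular, and determined by the $k$ highest priority items. If $Z_I(t)$ is replaced by its mean $u=Wt$, the right side equals $W^\gamma$.

By (2), the expected value of $|\min\{k,Z_I(t)\}-\min\{k,u\}|$ is at most $\min\{2u,\sqrt u\}$. For $u\ge2k$, it is also at most $k\Pr[Z_I(t)<k]\le4k/u$. The expected relative error is therefore at most

$$k^{\gamma-1}\Big(\int_0^12u^{-\gamma}du+\int_1^{2k}u^{-\gamma-1/2}du+\int_{2k}^\infty4k\,u^{-\gamma-2}du\Big).$$

The first and last integrals are $O(1)$. The middle one is $O(k^{1/2-\gamma})$ for $\gamma<1/2$, $O(\log k)$ for $\gamma=1/2$, and $O(1)$ for $\gamma>1/2$. This proves part (a).

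### 4.2 The Lower Bound

Here we put $\theta=\gamma/32$, $\varepsilon=\theta^3k^{\gamma-1}/4$, $N=n/2$, and $s_0=\theta^2N/(2k)$. If $C$ is large, then $n\ge Ck^3$ implies $s_0\ge\varepsilon^{-2}$. Suppose that a monotone submodular scheme of width $k$ has expected relative error $\varepsilon$. We have $\mathsf E|A_s|^\gamma\le s^\gamma$, and $|x^\gamma-1|\le|x-1|$ for $x\ge0$. Hence

$$\mathsf E\,|f(A_s)-s^\gamma|\le(\varepsilon+s^{-1/2})s^\gamma\le2\varepsilon s^\gamma\qquad\text{for }s_0\le s\le n, \tag{18}$$

where the expectation is over both $f$ and $A_s$.

Let $M(s)=\frac1n\sum_i\mathsf E\,\Delta_{A_s}(i)$. Submodularity gives $f(T)-f(A_N)\le\sum_i\Delta_{A_N}(i)$. By (18),

$$M(N)\ge\tfrac12(2^\gamma-1-6\varepsilon)N^{\gamma-1}\ge\tfrac\gamma4N^{\gamma-1}.$$

In the other direction, (4), (7), and (18) give $M(N/2)\le\frac2N\mathsf Ef(A_{N/2})\le4N^{\gamma-1}$.

Given $f$, let $H$ be the set of items with $\Pr[\Delta_{A_N}(i)>0\mid f]\ge\theta^2$. By (5), $|H|\le2k/\theta^2$. For $i\notin H$ and $v>0$, inequality (6) gives

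$$\Pr[\Delta_{A_N}(i)\ge v\mid f]\le\theta\Pr[\Delta_{A_{N/2}}(i)\ge v\mid f].$$

Integrating over $v$, we see that the items outside $H$ contribute at most $\theta M(N/2)$ to $M(N)$. Therefore

$$\frac1n\,\mathsf E\sum_{i\in H}\Delta_{A_N}(i)\ge\frac\gamma8N^{\gamma-1}. \tag{19}$$

Condition on $f$ again, and consider time $s_0$, at which $p|H|\le1/2$. The set $A_{s_0}\cap H$ is empty with probability at least $1/2$, and it equals any given singleton of $H$ with probability at least $p/2$. It is independent of $B=A_{s_0}\setminus H$. Writing $e(A)=|f(A)-s_0^\gamma|$, we obtain

$$\mathsf E\,e(A_{s_0})\ge\frac p2\sum_{i\in H}\mathsf E[e(B)+e(B+i)]\ge\frac p2\sum_{i\in H}\mathsf E\,\Delta_B(i)\ge\frac p2\sum_{i\in H}\mathsf E\,\Delta_{A_N}(i).$$

We average over $f$ and apply (18) and (19). This gives $2\varepsilon s_0^\gamma\ge\gamma s_0N^{\gamma-1}/16$, that is,

$$\varepsilon\ge\theta\,(s_0/N)^{1-\gamma}\ge\theta^3k^{\gamma-1}/2=2\varepsilon .$$

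The contradiction proves part (b), and with it Theorem 3.

## 5. EXTENSION TO MERGEABLE SKETCHES

The lower bounds also apply to distinct-count sketches. Fix the hash functions. Suppose that each set $I$ has a state $\sigma(I)$ of $k$ bits that determines its estimate, and that $\sigma(I)$ and $\sigma(J)$ determine $\sigma(I\cup J)$, also for overlapping sets. Such a sketch has width $k$. Cores of sketches appear in [7], and we include the short argument.

Let $Q$ be a minimal subset of $I$ with $\sigma(Q)=\sigma(I)$. For $Q\subseteq J\subseteq I$, we have $\sigma(J)=\sigma(Q\cup J)=\sigma(I\cup J)=\sigma(I)$. Suppose that two subsets $A,B$ of $Q$ had the same state, with $i\in A\setminus B$. Merging each of them with $Q-i$ would give $\sigma(Q)=\sigma(Q-i)$, contrary to minimality. So $2^{|Q|}\le2^k$, and (1) holds.

By Theorem 1, on a large enough universe, such a sketch needs $(\Omega(1)/\varepsilon)^{2/\delta}$ bits to give submodular estimates with small relative error $\varepsilon$ and failure probability $\delta\le\delta_0$.

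## 6. CONCLUDING REMARKS

The accuracy of priority sampling depends on letting an item count for more in large sets than in small ones. If this is forbidden, even up to a constant factor, the optimal error on large tables changes from $O(1/\sqrt k)$ to $\Theta(k^{-\delta/2})$. The priority order of [1] still suffices to attain it.

We have not determined whether Theorem 1 holds for tables of size polynomial in $k$, or when $k$ bounds only the expected number of probes. The exact order of the error at $\gamma=1/2$ in Theorem 3 is also open.
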